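# On-Policy Natural Policy Gradient Needs Exponentially Many Samples in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural policy gradient (NPG) self-play solves zero-sum matrix games when its updates are exact. Its sample-based analysis by Zhao, Tian, Lee and Du (2022) assumes a lower bound on every action probability that the algorithm generates, and treats this bound as a constant to obtain $O(\epsilon^{-6})$ samples. We show that this assumption cannot be removed. There is one fixed Markov game, with three states, tabular policies and concentrability at most 3, on which the output of their algorithm stays exploitable by a constant whenever the iteration count and batch size grow polynomially in each other. We also determine the worst-case sample complexity of the algorithm on realizable matrix games with $A$ actions. It is $A^{\Theta(1/\epsilon)}$ for small $\epsilon$, although it is polynomial with one player.

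## 1 Introduction

In self-play, each player collects data with its current policy, fits an update direction, and takes a small step. With tabular softmax policies, the exact NPG direction gives multiplicative weights, whose averaged iterates solve any zero-sum matrix game (Freund and Schapire, 1999).

Zhao et al. (2022) built an online algorithm for Markov games around the sampled version of this procedure. Their bound involves concentrability coefficients, approximation errors, and a number $\iota$ such that no action ever has probability below $\iota^2$. They compare $\iota$ to a concentrability coefficient. However, $\iota$ depends on the run, and the available lower bound on it decays exponentially in the square root of the number of iterations. This raises the following question:

> *How many samples does on-policy NPG need in a zero-sum game when nothing is assumed about its own iterates?*

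**Our contributions.** Let $T$ be the number of self-play iterations and $N$ the number of samples per iteration.

1. First, we give $2\times3$ matrix games on which tabular NPG self-play has constant error once $T\gg\log^2N$, provided $N\gg\log^2T$ (Theorem 1). Optimism does not help. With two features, neither does solving each regression exactly (Theorem 2).
2. Second, we give a single Markov game, independent of $T$ and $N$, on which the full algorithm does not converge to a max-min policy (Theorem 3). This covers the schedule $T\asymp\epsilon^{-2}$, $N\asymp\epsilon^{-4}$ behind the $\epsilon^{-6}$ rate. The algorithm's own optimization error creates the hard matrix game.
3. Third, we show that the sample complexity on realizable matrix games, with $T$ and $N$ chosen optimally, is $A^{\Theta(1/\epsilon)}$ (Theorem 4).

These bounds concern on-policy methods and do not make the games hard for every learner. Theorem 4 also shows that uniform exploration inside the regression restores the $\epsilon^{-6}$ rate on matrix games. To our knowledge, no superpolynomial sample lower bound was known for the averaged output of this kind of NPG self-play.

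## 2 Related Work

Zhao et al. (2022) combine the error propagation of Perolat et al. (2015) with the NPG analysis of Agarwal et al. (2021). The latter fits updates under a distribution that covers actions, and our upper bounds use its regret argument. Other polynomial guarantees for policy methods in games use explicit exploration or assume probability lower bounds (Daskalakis et al., 2020; Alacaoglu et al., 2022).

The closest negative result is due to Hennes et al. (2020). They observed numerically that a third action gives *ordinary* softmax policy gradient linear regret against a scripted opponent, and that its time averages can miss the equilibrium. Our example shares the slow recovery of a rare action and the role of a third action. We prove failure for the *natural* gradient, in self-play, as the batch size tends to infinity.

Cai et al. (2024) use a nearly degenerate game to slow the last iterate of optimistic multiplicative weights. The averages converge there. For one agent, Li et al. (2021) give exponential iteration bounds for ordinary policy gradient, and Chung et al. (2021) show that single-sample NPG can commit to a wrong action. Our Lemma 4 follows the examples in which linear softmax policy gradient fails (Mei et al., 2023; Lin et al., 2025). Our Lemma 1 uses the known resemblance between iterate averaging and ridge regression (Neu and Rosasco, 2018).

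## 3 Preliminaries

### 3.1 Two-Player Zero-Sum Markov Games

Rewards lie in $[0,1]$ and the discount factor is $\gamma$. The max player uses policy $x$ and the min player uses $f$. For an initial distribution $\rho$, the error of $x$ is
$$\mathrm{Gap}(x)=V^*(\rho)-\inf_fV^{x,f}(\rho).$$
A matrix game is the case of one state and $\gamma=0$.

As Zhao et al. allow, each player has its own actions and features, and $A$ is the larger number of actions. Policies are log-linear, $\pi(a|s)\propto\exp(\theta^\top\phi_{s,a})$, with $\|\phi_{s,a}\|\le D$. *Tabular* means one-hot features, with $D=1$. The *score* of an action is $\psi=\nabla_\theta\log\pi(a|s)$.

### 3.2 The Online Algorithm

We recall Algorithms 3 and 4 of Zhao et al., writing $T,N,\eta,\alpha$ for their $T',N',\eta',\alpha'$. Set $V_0=0$. Outer iteration $j=1,\dots,K$ has two parts.

**Greedy Step.** Both parameter vectors start at zero. At each time $t=0,\dots,T-1$, each player draws $N$ independent transitions with $s\sim\sigma$, $a\sim x_t$ and $b\sim f_t$.

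Let $R_n=r(s,a,b)+\gamma V_{j-1}(s')$, negated for the min player. Let $\psi_n$ be the score of the player's own action, and $\psi_n'$ that of an independent action at the same state. Put $g_n=R_n(\psi_n-\psi_n')$. From $w_0=0$, compute
$$w_{n+1}=\mathrm{Proj}_{\|w\|\le W}\big[w_n-2\alpha(\psi_n\psi_n^\top w_n-g_n)\big],\qquad \hat w_t=\frac1N\sum_{n=1}^Nw_n. \tag{1}$$
The player adds $\eta\hat w_t$ to its parameter. The step returns $x^j=\bar x=\frac1T\sum_tx_t$.

**Iteration Step.** A response $f$ to $x^j$ is computed, and $V_j=V^{x^j,f}$. Our results hold however $f$ is chosen, including as an exact best response.

The prescribed step sizes are
$$\alpha=\frac{W}{G\sqrt N},\qquad G=4D\Big(2DW+\frac2{1-\gamma}\Big),\qquad \eta=\sqrt{\frac{2\log A}{D^2W^2T}}. \tag{2}$$
Theorems 1–3 also allow other values of $\eta$. We write $\tau=\eta T$.

### 3.3 Problem-Dependent Quantities

When $\sigma$ is uniform, every concentrability coefficient of Zhao et al. is at most the number of states.

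Let $q(s,a)$ be the mean of $R_n$ given the state and the player's own action. A Greedy Step is *realizable* if, against every opponent policy, $q(s,a)=\phi_{s,a}^\top w^*+c(s)$ for some $\|w^*\|\le W$. Its approximation error is then zero, and $\mathbb Eg_n=Fw^*$, where $F=\mathbb E\psi_n\psi_n^\top$.

For a realizable step, the argument of Zhao et al. bounds the error by a constant times
$$DW\sqrt{\log A/T}+\iota^{-1}\sqrt{GW}\,N^{-1/4}. \tag{3}$$
Their Theorem 3 prints $\iota$ where its proof gives $\iota^{-1}$. Our results refute the printed Greedy Step bound and are consistent with (3).

## 4 Warm-up: Matrix Games in the Tabular Case

For $0\le\delta\le1/16$, define
$$M=\begin{pmatrix}1/4&1/4&1\\1/4&1/4&0\end{pmatrix},\qquad M_\delta(a,b)=M(a,b)-\delta\big(\mathbf 1[a=1]+3\cdot\mathbf 1[b=1]\big).$$
Let $p$ be the probability of row 2. In $M$, its gap is $\max\{0,p-3/4\}$, and only column 3 can exploit it.

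We consider sequences of parameters satisfying
$$N\to\infty,\qquad\eta\to0,\qquad\log N=o(\tau),\qquad\log T+\eta^2T=o(\sqrt N). \tag{R}$$
With the step size (2) and fixed $A$, this asks only that $N\to\infty$, $\log N=o(\sqrt T)$ and $\log T=o(\sqrt N)$.

**Theorem 1.** *Fix $W\ge2$ and assume (R). Run the tabular Greedy Step on $M_{17/\tau}$. With probability tending to one, $\mathrm{Gap}(\bar x)\ge1/10$, and all action probabilities stay above $c/(\tau\sqrt N)$ for a constant $c>0$. The same holds for the optimistic increments $\eta(2\hat w_t-\hat w_{t-1})$, with $\hat w_{-1}=0$.*

The mechanism is as follows. Column 3 is poor at first and becomes rare. From then on, its parameter moves at a speed proportional to its probability. Meanwhile, the perturbation separates columns 1 and 2, which makes column 3 rarer still. When the max player later drifts to row 2, the gains of column 3 count for less than its earlier losses did. It never returns.

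Theorem 1 also shows that the trade-off in (3) is sharp. Take $T=\lceil\log^3N\rceil$ and the step size (2). With high probability, $\iota\ge N^{-1/4-o(1)}$ and yet the error is constant. So, reading $\iota$ as a high-probability bound, a term $\iota^{-a}N^{-b}$ can replace the last term of (3) only if $a\ge4b$.

### 4.1 Extension: Other Regression Solvers

One might blame the early stopping in (1). With function approximation, better solvers fail too.

**Theorem 2.** *Fix $W\ge2$ and $m\ge1$. Let $N\to\infty$ with $T\le N^m$, $\eta\le1$ and $\log N=o(\tau)$. Replace (1) by any solver whose output satisfies the following, except with probability $o(1/T)$ per call:*

- *(a) $\|\hat w\|\le W$;*
- *(b) $\mathrm{Var}_{a\sim\pi}\big(\phi_a^\top(\hat w-w^*)\big)\le N^{-1/m}$ under the player's current policy $\pi$;*
- *(c) $\hat w$ lies in the span of the differences $\phi_a-\phi_{a'}$ of actions in its batch.*

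*There is a realizable $2\times3$ game, depending on $N,m,W$ and using at most two features per player, on which $\mathrm{Gap}(\bar x)\ge1/(50W)$ with probability tending to one.*

For example, take minimum-norm least squares over the ball, with an intercept. It satisfies (a) and (c) by construction, and (b) for $m\ge3$ by uniform convergence.

## 5 Lower Bounds for the Online Algorithm

The game in Theorem 1 changes with $\tau$. In a Markov game, the algorithm supplies the perturbation itself.

Fix $\gamma\in[0.99,1)$ and put
$$\beta=\frac{99(1-\gamma)}{\gamma},\qquad \chi(a,b)=\tfrac14\big(\mathbf 1[a=1]+3\cdot\mathbf 1[b=1]\big).$$
The game $\mathcal M_\gamma$ has two actions for the max player, three for the min player, and three states.

- State $s_0$ pays $M(a,b)$. It moves to $s_1$ with probability $\beta\chi(a,b)$, to $s_2$ with probability $\beta(1-\chi(a,b))$, and otherwise stays.
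- State $s_1$ is absorbing and pays $\mathbf 1[a=1]$.
- State $s_2$ is absorbing and pays $1$.

Let $\rho$ be concentrated on $s_0$ and let $\sigma$ be uniform.

**Theorem 3.** *Fix $\gamma\in[0.99,1)$ and $W\ge100$. Run the tabular online algorithm on $\mathcal M_\gamma$. All concentrability coefficients are at most 3, and every Greedy Step is realizable. Under (R), uniformly in $K\ge2$,*
$$\Pr\Big[\mathrm{Gap}(x^K)\ge\frac{10^{-3}}{1-\gamma}\Big]\to1.$$

Under optimal play, $s_1$ and $s_2$ have equal values. However, the averaged policy retains mass of order $1/\tau$ on the wrong action at $s_1$. The next Greedy Step therefore sees $M_\delta$ at $s_0$, with $\delta$ of exactly the harmful order.

The Iteration Step has no representation problem either, since its target is realizable after averaging over the max player's action. The loss that Zhao et al. write for that step also counts the variance over this action. This offset does not depend on the fitted vector.

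We now allow every choice of $T$ and $N$. Fix $D=1$ and $W\ge2$, and use the step sizes (2). Let $n(A,\epsilon)$ be the least value of $NT$ for which $\mathbb E\,\mathrm{Gap}(\bar x)\le\epsilon$ on every realizable $A\times A$ matrix game.

**Theorem 4.** *There are $c,C,\epsilon_0>0$, depending only on $W$, such that for every multiple $A$ of 6 and every $\epsilon\le\epsilon_0/\log A$,*
$$A^{c/\epsilon}\le n(A,\epsilon)\le A^{C/\epsilon}.$$
*If payoffs do not depend on the min player's action, $\widetilde O(A^4\epsilon^{-10})$ samples suffice. With two players, $\widetilde O(A^2\epsilon^{-6})$ samples suffice if each player uses the uniform policy for its own actions and scores in (1).*

Thus, for fixed $A$, the best worst-case error with $n$ samples is of order $1/\log n$.

## 6 Conclusion

The probability lower bound in the analysis of on-policy NPG self-play hides an exponential cost, even with exact representation and bounded concentrability. Removing that cost requires a change to the algorithm. Our constants are large and have not been optimized. It remains open whether a fixed game as in Theorem 3 exists with two and three actions for every $\gamma>0$.

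## References

- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Alacaoglu, Viano, He and Cevher (2022). A natural actor-critic framework for zero-sum Markov games. *ICML*.
- Cai, Farina, Grand-Clément, Kroer, Lee, Luo and Zheng (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*.
- Chung, Thomas, Machado and Le Roux (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*.
- Daskalakis, Foster and Golowich (2020). Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*.
- Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- Freund and Schapire (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior*.
- Hennes et al. (2020). Neural replicator dynamics. *AAMAS*.
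- Li, Wei, Chi, Gu and Chen (2021). Softmax policy gradient methods can take exponential time to converge. *COLT*.
- Lin et al. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.
- Mei et al. (2023). Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*.
- Neu and Rosasco (2018). Iterate averaging as regularization for stochastic gradient descent. *COLT*.
- Perolat, Scherrer, Piot and Pietquin (2015). Approximate dynamic programming for two-player zero-sum Markov games. *ICML*.
- Shalev-Shwartz and Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
- Zhao, Tian, Lee and Du (2022). Provably efficient policy optimization for two-player zero-sum Markov games. *AISTATS*. arXiv:2102.08903.

## A Basic Results

Constants may depend on $W$ and $\gamma$. We write $\Delta X_t=X_{t+1}-X_t$, and $\mathbb E_t,\mathrm{Var}_t$ for moments given the past. The symbols $o_P$ and $O_P$ denote convergence and boundedness in probability. By Doob's inequality, a martingale whose total variance is $o(1)$ is $o_P(1)$ uniformly in time.

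Define
$$h(\lambda)=1-\frac1N\sum_{n=1}^N(1-2\alpha\lambda)^n,\qquad\Lambda=\alpha(N+1)\asymp\sqrt N.$$
For $a=2\alpha\lambda\in[0,1]$, we have $h(\lambda)=\frac aN\sum_{i=0}^{N-1}(N-i)(1-a)^i\le\Lambda\lambda$. Both factors in the sum decrease with $i$, so Chebyshev's sum inequality gives $h(\lambda)\ge\Lambda\lambda(1-h(\lambda))$. Hence
$$\frac{\Lambda\lambda}{1+\Lambda\lambda}\le h(\lambda)\le\min\{1,\Lambda\lambda\}. \tag{4}$$
This applies to every eigenvalue of $F$, because (2) gives $2\alpha\|\psi_n\|^2\le1$.

**Lemma 1 (the solver).** *Consider one call of (1) in fixed dimension, with $\|w^*\|\le W-1$. There is a function $\tilde w$ of the same samples such that $\Pr[\tilde w\ne\hat w]\le CNe^{-c\sqrt N}$ and*
$$\|\tilde w\|\le C,\qquad\mathbb E\tilde w=h(F)w^*,\qquad\mathrm{Cov}(\tilde w)\preceq\frac C\Lambda h(F). \tag{5}$$

*Proof.* Let $\tilde w_0=0$ and $\tilde w_{n+1}=\tilde w_n-2\alpha F(\tilde w_n-w^*)+\zeta_n$, where
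$$\zeta_n=-2\alpha\big[(\psi_n\psi_n^\top-F)\tilde w_n-(g_n-Fw^*)\big]\,\mathbf 1\Big[\max_{i\le n}\|\tilde w_i\|\le W\Big].$$
Let $\tilde w$ be the average of $\tilde w_1,\dots,\tilde w_N$. If no iterate leaves the ball, then $\tilde w=\hat w$. After a first exit, $\|\tilde w_n-w^*\|$ is nonincreasing, so $\|\tilde w\|\le C$.

The $\zeta_n$ are martingale differences of norm $O(\alpha)$. For $\|w\|\le W$ and any vector $u$,
$$|u^\top(\psi_n\psi_n^\top w-g_n)|\le C\big(|u^\top\psi_n|+|u^\top\psi_n'|\big).$$
So their conditional covariances are at most $C\alpha^2F$. With $P=I-2\alpha F$,
$$\tilde w_n=(I-P^n)w^*+\sum_{i<n}P^{n-1-i}\zeta_i.$$
The last sum has mean zero and predictable covariance at most $C\alpha^2\sum_{i<n}P^{2i}F\preceq C\alpha(I-P^n)$. Averaging over $n$ and using convexity of variance gives (5).

An exit requires this sum to have norm at least 1. Freedman's inequality bounds the probability that a martingale with increments at most $b$ and predictable variance at most $v$ exceeds $y$ by $\exp(-y^2/(2v+2by))$. Apply it to each coordinate and each $n$, with $b,v=O(\alpha)$. ∎

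Under (R), $TNe^{-c\sqrt N}\to0$. We may therefore replace $\hat w$ by $\tilde w$ in $O(T)$ calls while changing the run only with probability $o(1)$. We do so for Theorems 1 and 3. Condition (R) also gives
$$L:=\log(\Lambda\tau)=o(\min\{\Lambda,\tau\}),\qquad\eta^2T/\Lambda\to0. \tag{6}$$

**Lemma 2 (a losing action).** *Assume (R). Let $\ell_0=0$, let $\kappa\le T$ be a stopping time, and fix $d>0$. Suppose that for $t<\kappa$,*
$$|\Delta\ell_t|=O(\eta),\qquad\mathbb E_t\Delta\ell_t=\eta\omega_td_t,\qquad\mathrm{Var}_t\Delta\ell_t=O(\eta^2\omega_t/\Lambda),$$
*where $d\le d_t\le1$ and $0\le\omega_t\le\min\{1,2\Lambda e^{-\ell_t}\}$. Then:*

1. *$\mathbb E\sum_{t<\kappa}\eta\omega_t=O(L)$;*
2. *$-o_P(1)\le\ell_t\le\eta t+o_P(1)$, uniformly for $t\le\kappa$;*
3. *$\sum_{t<\kappa}\eta\omega_te^{-\ell_t}\le1/d+o_P(1)$.*

*Proof.* We have $\mathbb E_t(\Delta\ell_t)^2=O(\eta^2\omega_t)$, so
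$$\mathbb E_t\Delta e^{\ell_t}\le(1+O(\eta))\eta\omega_te^{\ell_t}\le3\Lambda\eta.$$
By Jensen's inequality, $d\,\mathbb E\sum_{t<\kappa}\eta\omega_t\le\mathbb E\ell_\kappa\le\log(1+3\Lambda\tau)$. This proves part 1.

The martingale part of $\ell$ then has total variance $O(\eta L/\Lambda)=o(1)$, which proves part 2.

For part 3, stop also when $\ell_t<-1$. This changes $\kappa$ with probability $o(1)$. Before stopping,
$$\mathbb E_t\Delta e^{-\ell_t}\le-(d-O(\eta))\eta\omega_te^{-\ell_t},\qquad\mathrm{Var}_t\Delta e^{-\ell_t}=O(\mathrm{Var}_t\Delta\ell_t).$$
Sum over $t$ and use $e^{-\ell_\kappa}\ge0$. ∎

## B Proofs for Section 4

**[Proof sketch]** We track the difference between the rows, the difference between columns 1 and 2, and the lag of column 3. The first two move almost linearly. The exponential of the lag follows a weighted integral of the losses of column 3, and this integral stays positive.

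**Lemma 3.** *Assume (R), and let $\delta=k/\tau$ with $k\in[17,25]$. Consider tabular play on $M_\delta$ plus a constant. Let the parameters $\xi_t,\theta_t$ of the two players start at zero and have increments $\eta\tilde w$, where (4) and (5) hold given the past. The policies played may use parameters that differ from $\xi_t,\theta_t$ by a predictable $O(\eta)$.*

*With probability tending to one, uniformly in $k$, we have $\frac1T\sum_tp_t\ge0.86$, and all action probabilities are at least $c/(\Lambda\tau)$.*

*Proof.* Define
$$z=\xi(2)-\xi(1),\quad v=\theta(1)-\theta(2),\quad\ell=\frac{\theta(1)+\theta(2)}2-\theta(3),\quad Y=\frac{e^\ell}{\Lambda\tau}.$$
Writing $f_1,f_2,f_3$ for the current column probabilities,
$$p=\frac1{1+e^{-z}}+O(\eta),\qquad\frac1{f_3}=(1+O(\eta))\big(1+2e^\ell\cosh(v/2)\big). \tag{7}$$
Let $t_0=\lceil T/1000\rceil$. Let $\kappa$ be the first time, capped at $T$, at which one of the following fails:
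$$\begin{gathered}|v_t-3kt/T|\le1,\qquad-2.2\le z_t-kt/T\le0.01,\qquad\ell_t\ge-1,\\ Y_t\le1,\qquad Y_t\ge10^{-4}\ \text{ if }t\ge t_0.\end{gathered} \tag{8}$$
Before $\kappa$, the numbers $p,1-p,f_1,f_2$ are bounded below by a constant. We show that (8) still holds at time $\kappa$ with probability $1-o(1)$, which forces $\kappa=T$.

**Step 1: the drifts.** On the plane orthogonal to $(1,1,1)$, use the basis $u_1=(1,-1,0)/\sqrt2$, $u_2=(1,1,-2)/\sqrt6$. There, $F=\mathrm{diag}(f)-ff^\top$ satisfies $y^\top F^{-1}y'=\sum_by_by_b'/f_b$. Hence
$$\|F^{-1}u_1\|=O(1),\qquad(F^{-1})_{22}=\frac2{3f_3}+O(1),\qquad F_{22}=\tfrac32f_3(1-f_3).$$
Let $S=h(F)^{-1}$. By (4), $I\preceq S\preceq I+F^{-1}/\Lambda$ and $\|(S-I)F\|\le1/\Lambda$. Thus $(S-I)u_1=O(1/\Lambda)$.

Put $\omega=h(F)_{22}\le1$. Inverting the $2\times2$ matrix $S$ gives
$$h(F)_{11}=1+O(1/\Lambda),\qquad h(F)_{12}=-\omega S_{12}/S_{11}=O(\omega/\Lambda).$$
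Also $\omega\le\Lambda F_{22}\le\frac32\Lambda f_3$, and
$$1\le\omega S_{22}\le\omega\Big(1+\frac2{3\Lambda f_3}+O(1/\Lambda)\Big).$$
Together with (7), these inequalities yield
$$\omega\le\Lambda e^{-\ell},\qquad f_3\le\omega f_3+O(\omega/\Lambda),\qquad\tau Y\omega=\tfrac34\,\mathrm{sech}(v/2)+O(\omega+\eta). \tag{9}$$

For the max player, $q(2)-q(1)=\delta-f_3$. For the min player,
$$q(1)-q(2)=3\delta,\qquad\frac{q(1)+q(2)}2-q(3)=\frac34-p+\frac{3\delta}2.$$
The max player's nonzero Fisher eigenvalue is $2p(1-p)$. So (5) gives, for $t<\kappa$,
$$\begin{aligned}\mathbb E_t\Delta z&=\eta\,(1+O(1/\Lambda))(\delta-f_3),\\ \mathbb E_t\Delta v&=\eta\,\big[3\delta(1+O(1/\Lambda))+O(\omega/\Lambda)\big],\\ \mathbb E_t\Delta\ell&=\eta\,\omega\,\big(3/4-p+O(1/\tau)\big).\end{aligned} \tag{10}$$
The conditional variances are $O(\eta^2/\Lambda)$ for $z$ and $v$, and $O(\eta^2\omega/\Lambda)$ for $\ell$.

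**Step 2: column 3 has bounded total weight.** For $t<\min\{\kappa,t_0\}$, we have $z_t\le0.035$. The last factor in (10) therefore lies in $[0.24,1]$, and Lemma 2 applies up to this time with $d=0.24$.

For $t_0\le t<\kappa$, equations (7)–(9) give $\omega\le10^4/\tau$ and $f_3\le10^4/(\Lambda\tau)$. Combining the two ranges,
$$\sum_{t<\kappa}\eta\omega_t=O_P(L). \tag{11}$$
In the first range, (7) and (9) give $f_3\le(\frac12+O(\eta))\omega e^{-\ell}+O(\omega/\Lambda)$. Part 3 of Lemma 2 and (6) then imply
$$\sum_{t<\kappa}\eta f_{3,t}\le\frac1{0.48}+o_P(1)\le2.1+o_P(1).$$

**Step 3: the two differences.** By (6), the martingale parts of $z$ and $v$ are $o_P(1)$. Summing (10) gives, uniformly for $t\le\kappa$,
$$v_t=3kt/T+o_P(1),\qquad-2.1-o_P(1)\le z_t-kt/T\le o_P(1). \tag{12}$$

**Step 4: column 3 does not return.** Since $\mathbb E_t(\Delta\ell)^2=O(\eta^2\omega)$, equations (9) and (10) give
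$$\begin{aligned}\mathbb E_t\Delta Y&=\eta Y\omega\big(3/4-p+O(\eta+1/\tau)\big)\\&=\frac1T\Big[\tfrac34\,\mathrm{sech}(v/2)\,(3/4-p)+O(\omega+\eta+1/\tau)\Big].\end{aligned}$$
The error terms sum to $O_P(L/\tau)+o(1)=o_P(1)$ by (11). Since $Y\le1$ before $\kappa$, the martingale part has total variance $O(\eta^2T/\Lambda)=o(1)$. Therefore $Y_t\le9/16+o_P(1)$ for $t\le\kappa$.

By (12), $p_t\le\frac12+\frac{kt}{4T}+o_P(1)$. Hence, uniformly for $t\le\kappa$,
$$Y_t\ge\tfrac3{16}J(t/T)-o_P(1),\qquad J(u)=\int_0^u(1-kr)\,\mathrm{sech}(3kr/2)\,dr.$$
The function $J$ first increases and then decreases. Direct estimation gives $J(10^{-3})\ge9\cdot10^{-4}$. Since $\int_0^\infty\mathrm{sech}\,y\,dy=\pi/2$ and $\int_0^\infty y\,\mathrm{sech}\,y\,dy\le2$,
$$J(\infty)\ge\frac2{3k}\Big(\frac\pi2-\frac43\Big)>6\cdot10^{-3}.$$
So $Y_t\ge1.6\cdot10^{-4}-o_P(1)$ for $t_0\le t\le\kappa$.

The condition $\ell_\kappa\ge-1$ follows from this bound if $\kappa\ge t_0$, and from part 2 of Lemma 2 otherwise. Thus $\kappa=T$ with probability $1-o(1)$.

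On this event, (7) and (8) give the lower bound on all action probabilities. They also give
$$\frac1T\sum_tp_t\ge\int_0^1\frac{du}{1+e^{2.2-ku}}-o(1)\ge1-\frac{\log(1+e^{2.2})}{17}-o(1)\ge0.86.\qquad∎$$

**[Proof for Theorem 1]** Centered payoff vectors have norm below $1\le W-1$, so Lemma 1 applies. Under optimism, the parameter played is $\eta\sum_{i<t}\hat w_i+\eta\hat w_{t-1}$, which Lemma 3 also covers.

Row 1 guarantees $1/4-4\delta$. By Lemma 3, column 3 holds $\bar x$ to at most $0.14$. Hence $\mathrm{Gap}(\bar x)\ge0.11-o(1)$. ∎

**[Proof for Theorem 2]** Set
$$\nu=\frac1{20W},\quad\mu=\frac1{30m^2},\quad\Theta=10m\log N,\quad\delta=\frac1{20\Theta},\quad\beta_1=\frac12,\quad\beta_2=\frac\nu2.$$
Row $a$ has payoffs $\frac14+\delta\mathbf 1[a=2]+(0,\ \mu\beta_a,\ \beta_a-\nu)$. The rows have scalar features $0,1$, with parameter $z$. The columns have features $(0,0),(\mu,0),(1,\nu)$, with parameter $(\theta_1,\theta_2)$.

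Put $\bar\beta=(1-p)\beta_1+p\beta_2$. The game is realizable, with targets
$$w^*_{\min}=(-\bar\beta,1),\qquad w^*_{\max}=\delta-(\beta_1-\beta_2)(\mu f_2+f_3).$$
With probability $1-o(1)$, conditions (a)–(c) hold at every call. Since $\mathrm{Var}_\pi(e)\ge\pi_1\pi_2(e_1-e_2)^2$, condition (b) has two consequences:

- $\Delta z=\eta(w^*_{\max}+o(\delta))$ whenever $|z|\le\sqrt{\log N}$.
- $\Delta\theta_1=-\eta(\bar\beta+o(1))$ whenever $-\Theta\le\theta_1\le0$ and $\theta_1+\nu\theta_2\le0$. Indeed, then $f_1\ge1/3$ and $f_2\ge N^{-1/(3m)}/3$.

Consider the times up to the first one with $\theta_1<-\Theta$. We claim by induction that
$$\theta_1\le-\eta t/6,\qquad\nu|\theta_2|\le\eta t/20,\qquad-9\le z\le0.4.$$
The second bound follows from (a). The third gives $p\le0.6$ and $\bar\beta\ge0.2$, which preserves the first. The first forces $\eta t\le6\Theta+1$, so $z\le0.3+o(1)$. Finally,
$$z\ge-\frac12\sum_{i\ge0}\eta\big(\mu e^{-\mu\eta i/6}+e^{-\eta i/10}\big)\ge-9.$$

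At the end of this phase, $\nu\theta_2\le0.3\Theta+1$. Until column 3 next appears in the min player's batch, (c) keeps $\theta_2$ fixed. Also $\theta_1\le-\Theta+W$, because $\theta_1$ decreases whenever it is at least $-\Theta$. Thus $f_3\le e^{-\Theta/2}=N^{-5m}$. There are at most $2N^{m+1}$ remaining draws, so column 3 reappears with probability $o(1)$.

From then on, $w^*_{\max}=\delta-o(\delta)$. So $z$ rises by at least $\eta\delta/2$ per step while below $\sqrt{\log N}$, and otherwise falls by at most $W$. It exceeds any fixed constant permanently after $O(\log N/\eta)=o(T)$ steps. Hence $\bar x$ tends to row 2.

Row 1 guarantees $1/4$, while column 3 holds $\bar x$ to $1/4-\nu/2+o(1)$. ∎

## C Proofs for Section 5

**[Proof for Theorem 3]** Let $p'$ be the probability that $x^j$ gives to action 2 at $s_1$. For every response $f$,
$$V_j(s_1)=\frac{1-p'}{1-\gamma},\qquad V_j(s_2)=\frac1{1-\gamma}.$$
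The next stage game at $s_0$ is therefore
$$M-99p'\chi+\text{const},\quad\text{that is,}\quad M_\delta+\text{const}\ \text{ with }\ \delta=\frac{99p'}4. \tag{13}$$
The first stage game is $M$. In all cases the entries span an interval of length at most 100, so centered payoff vectors at $s_0$ have norm at most $100\sqrt{2/3}$. The other states contribute less than 1. Hence $\|w^*\|\le83\le W-1$ in every outer iteration.

Condition on the first $K-2$ outer iterations and apply Lemma 1 to the last two. The Fisher matrix is block diagonal, with weight $1/3$ on each state. So (4) and (5) hold at each state, with $h(\cdot/3)$ and $\Lambda/3$ in place of $h$ and $\Lambda$. We rename these $h$ and $\Lambda$.

Consider $s_1$ during iteration $K-1$. Let $\ell_t$ be the parameter of action 1 minus that of action 2, and let $p_t'=1/(1+e^{\ell_t})$. The payoff difference is 1. So Lemma 2 applies with $\kappa=T$, $d=1$ and $\omega_t=h(2p_t'(1-p_t'))$. Part 2 gives
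$$\tau p'=\sum_t\eta p_t'\ge(1-o_P(1))\int_0^\tau\frac{du}{1+e^u}=\log2-o_P(1).$$
Whenever $\ell_t\ge-1$, inequality (4) gives $p_t'\le\omega_te^{-\ell_t}+2\omega_t/\Lambda$. Lemma 2 and (6) then give $\tau p'\le1+o_P(1)$.

Since $\frac{99}4\log2>17$ and $\frac{99}4<25$, equation (13) shows that iteration $K$ faces $M_{k/\tau}$ at $s_0$, with $k\in[17,25]$, with probability $1-o(1)$. Conditionally on this, Lemma 3 gives $x^K(2|s_0)\ge0.86$ with probability $1-o(1)$.

Finally, $1-\gamma(1-\beta)=100(1-\gamma)$. Letting $f$ play column 3,
$$V^*(s_0)=\frac{1/4+99}{100(1-\gamma)},\qquad V^{x^K,f}(s_0)\le\frac{0.14+99}{100(1-\gamma)}.$$
Subtracting proves the theorem. ∎

For Theorem 4, we must also exclude small batches combined with very many iterations.

**Lemma 4 (small batches).** *Let $D=1$, $W\ge2$ and $\gamma=0$. For every $N\ge1$, there is a realizable one-player problem with three actions on which $\mathbb E\,\mathrm{Gap}(\bar x)\ge cN^{-1/4}$ for all $T$ and all $\eta\le1$.*

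*Proof.* Put $\mu=N^{-1/4}/(10W)$, $R=\mu W/103$, $d_1=(1,0)$ and $d_2=(1,1)/100$. The features are $\mu d_1,\ 0,\ -\mu d_2$, and the rewards are $R,\ 0,\ 1.01R$. They are realized by $w^*=(R/\mu)(1,-102)$.

Let $B=4\alpha N\mu R<10^{-4}$. Each matrix $I-2\alpha\psi_n\psi_n^\top$ has norm at most 1. Also $\|g_n\|\le2\mu R$, and $g_n=0$ when the two sampled actions agree. Hence $\|w_n\|\le B$, no projection occurs, and $\mathbb E_t\hat w=h(F)w^*$.

Consider the region $\pi_2\le2\pi_1$, $\pi_3\le2\pi_2$. There, two sampled actions differ with probability at most $14\pi_1\pi_2$, so $\mathbb E_t\|\hat w\|\le14B\pi_1\pi_2$. Moreover,
$$\begin{aligned}Fw^*&=\mu R\big[\pi_1\pi_2d_1-1.01\,\pi_2\pi_3d_2-0.01\,\pi_1\pi_3(d_1+d_2)\big]\\&=\mu R\,\pi_1\pi_2(d_1+e),\qquad\|e\|\le0.08.\end{aligned}$$
Since $\Lambda\|F\|\le0.01$, inequality (4) gives $\mathbb E_t\hat w=\Lambda\mu R\,\pi_1\pi_2(d_1+e')$ with $\|e'\|\le0.1$.

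For $i\in\{1,2\}$, put $X_t=d_i^\top\hat w_t/(B\|d_i\|)$. In the region,
$$|X_t|\le1,\qquad\mathbb E_tX_t\ge0.15\,\pi_1\pi_2,\qquad\mathbb E_tX_t^2\le14\,\pi_1\pi_2.$$
Because $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process $\exp(-\sum_tX_t/100)$ is a supermartingale until exit.

We have $\log(\pi_i/\pi_{i+1})=\eta\mu B\|d_i\|\sum_tX_t$, so an exit requires $\sum_tX_t\le-1000$ for some $i$. By the maximal inequality, this has probability at most $2e^{-10}$. Inside the region, $\pi_3\le4/7$, so the gap is at least $3R/700$. ∎

**[Proof for Theorem 4]**

**Lower bound.** Copying all of a player's actions equally often, with their features and payoffs, does not change the law of the parameters. So the games of Theorem 1 and Lemma 4 are available with $A$ actions.

Suppose $(N,T)$ achieves error $\epsilon$. Consider also the problem in which one action has feature and reward 1, and all others have feature and reward 0. The good action has probability at most $1/2$ while $\eta Wt\le\log(A-1)$. Hence
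$$\epsilon\ge\frac12\min\Big\{1,\frac{\log(A-1)}{W\tau}\Big\}.$$
For small $\epsilon$, this inequality, the identity $\eta\tau=2\log A/W^2$, and Lemma 4 give
$$\tau=\Omega(\log A/\epsilon),\qquad\eta=O(\epsilon),\qquad\sqrt N=\Omega(\epsilon^{-2}). \tag{14}$$

If no $c,\epsilon_0$ worked, there would be a sequence of such parameters with $\epsilon\log A\to0$ and $\log(NT)=o(\log A/\epsilon)$. By (14),
$$\log N=o(\tau),\qquad\log T+\eta^2T=o(\epsilon^{-2})=o(\sqrt N).$$
So (R) holds. Theorem 1 gives expected error at least $1/10-o(1)$, a contradiction.

**Upper bound.** Let $\pi_t$ be either player's policy, and put $e_t(a)=\psi_t(a)^\top(\hat w_t-w_t^*)$. The stochastic gradients in (1) have norm at most $G$. The standard bound for projected SGD (Shalev-Shwartz and Ben-David, 2014, Chapter 14) gives
$$\mathbb E_t\sum_a\pi_t(a)e_t(a)^2\le\frac{(2W)^2}{2\alpha N}+\frac{\alpha G^2}2\le\frac{3GW}{\sqrt N}. \tag{15}$$
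The function $\log\pi(a)$ is 1-smooth in the parameter, and $\eta^2W^2T/2=\log A$. Telescoping as in Agarwal et al. (2021), for every $a$ and $t\le T$,
$$\sum_{i<t}\eta\big(q_i(a)-\pi_i^\top q_i\big)\le\log\big(A^2\pi_t(a)\big)+\sum_{i<t}\eta|e_i(a)|. \tag{16}$$
The gap is at most the sum of the two average regrets, and $\pi_t(a)\ge e^{-2W\tau}/A$. Therefore
$$\mathbb E\,\mathrm{Gap}(\bar x)\le\frac{4\log A}\tau+2e^{W\tau}\sqrt{3GWA}\,N^{-1/4}. \tag{17}$$
Take $T=\lceil32W^2\epsilon^{-2}\log A\rceil$ and $N=A^{O(1/\epsilon)}$. We keep this $T$ below.

**One player.** For an optimal action $a^*$, the left side of (16) is nonnegative. So $\pi_t(a^*)\ge1/(eA^2)$ until $\sum_i\eta|e_i(a^*)|$ first exceeds 1. By (15) and Markov's inequality for the stopped sum, this happens with probability $O(\tau AN^{-1/4})$. Otherwise, (16) bounds the gap by $(2\log A+1)/\tau$. Thus $N=O((A\tau/\epsilon)^4)$ suffices.

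**Uniform exploration.** Now the right side of (15) bounds the expected variance of $\phi_a^\top(\hat w_t-w_t^*)$ under the uniform policy. Hence $\mathbb E_t\max_a|e_t(a)|\le2\sqrt{3GWA}\,N^{-1/4}$. So (17) holds with 2 in place of $e^{W\tau}$, and $N=O(A^2\epsilon^{-4})$ suffices. ∎
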